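# Residual-Christoffel Sampling Is Asymptotically Independent of the Differential Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual-Christoffel sampling draws the collocation points of a random feature method from a density built from the operator-applied features. We determine this density asymptotically for tanh features in every dimension. When the retained rank $r$ tends to infinity and is small relative to the number of features, the density converges almost surely in total variation. The limit depends only on the domain and on the support of the feature law. It is the same for every linear differential operator with bounded measurable coefficients and almost everywhere nonzero principal part. For analytic elliptic Dirichlet problems, the boundary rows carry leverage of exact order $r^{1-1/d}$, and their limiting density is also independent of the operator. One fixed pair of sampling densities therefore conditions the full interior-plus-boundary system with the sample count of the operator-aware guarantee, up to a factor arbitrarily close to one. Conversely, every stable collocation set must dominate the limiting densities. In particular, leverage-greedy points have the same limit, and uniform points are exponentially unstable at every fixed oversampling ratio.

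## 1 Introduction

Random feature collocation [2] solves a linear partial differential equation by least squares in the span of randomly drawn neurons. Once the neurons are drawn, one must decide where to impose the equation, where to impose the boundary condition, and how many rows to use for each. We answer these questions at leading order for tanh features. The answers do not involve the differential operator.

Consider $Lu=f$ in $\Omega$ and $Bu=g$ on $\partial\Omega$, with features $\varphi_j(x)=\tanh(w_j\cdot x+b_j)$, $1\le j\le M$. Linghu and Wang [1] form the Gram matrix of the functions $L\varphi_j$, retain its $r$ leading eigendirections, and sample from the resulting Christoffel density $K_r/r$. They prove that $3\varepsilon^{-2}r\ln(2r/\delta)$ points condition the whitened interior block. They also propose a greedy rule and observe that the random points accumulate near the boundary. Their analysis does not identify the density or its dependence on $L$, and it does not cover the boundary rows.

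Christoffel sampling comes from weighted least squares [5]. Its version for differential observations [6] was implemented with a surrogate that leaves out the operator, which is one motivation for [1]. Convergence estimates for random feature solvers appear in [3, 4], and [3] proves exponential upper bounds for the singular values of tanh collocation matrices. Leverage asymptotics for a class of translation-invariant kernels are given in [14].

The closest limit theorems concern polynomials. Their Christoffel measures converge weakly to the pluripotential equilibrium measure [7], which underlies the sampling rule of [8]. On convex bodies, the equilibrium density is proportional to the volume of a convex set of frequencies [9, 10]. Huang [11] uses wave packets to show that polynomial spaces on symmetric convex bodies are locally band-limited to this set. Necessary sampling densities go back to Landau [12] and were proved for real polynomials in [13]. We carry this frequency picture over to the random space retained in [1], which has no explicit basis and depends on an operator whose coefficients may be discontinuous.

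The paper makes four contributions.

1. We prove that the retained residual space, and its Christoffel density in total variation, have operator-independent limits (Theorem 1).
2. We determine the lower-order leverage carried by the boundary rows of an elliptic Dirichlet problem (Theorem 2).
3. We construct sampling densities, independent of the operator, the feature draw and the rank, that condition the full system (Theorem 3).
4. We prove that the limiting densities are necessary (Theorem 4), with consequences for uniform and greedy points.

Section 2 defines the limiting densities, and Section 3 constructs wave packets in the retained space. Section 4 proves the limit laws, Section 5 gives the conditioning results, and Section 6 concludes. Two complex-analytic proofs are placed in the appendices.

## 2 Problem formulation and limiting densities

### 2.1 Model problem and retained residual space

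A *curved $k$-cube* is the image of $[-1,1]^k$ under a real-analytic embedding of a neighborhood of that cube into $\mathbb R^d$. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. We assume that $\overline\Omega$ is a finite union of curved $d$-cubes and that $\partial\Omega$ is a finite union of curved $(d-1)$-cubes. Overlaps are allowed, so Lipschitz polyhedra and domains with analytic boundary qualify. A boundary point is *regular* if $\partial\Omega$ is an analytic hypersurface near it. Almost every boundary point is regular.

Let $\Theta\subset\mathbb R^{d+1}$ be compact, convex and symmetric about the origin, with nonempty interior. The parameters $\theta_j=(w_j,b_j)$ are independent, with a common law $\rho$ on $\Theta$ whose density is bounded below by a positive constant. The uniform law on $[-a,a]^{d+1}$ used in [1] is an example. For $\mathbf c\in\mathbb C^M$, put
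$$u_{\mathbf c}(z)=M^{-1/2}\sum_{j=1}^M\mathbf c_j\tanh(w_j\cdot z+b_j).$$

The linear differential operators $L=\sum_{|\alpha|\le m}a_\alpha\partial^\alpha$ and $B$ have bounded real Borel coefficients, and
$$\sum_{|\alpha|=m}|a_\alpha(x)|>0\quad\text{for almost every }x\in\Omega. \tag{1}$$
The identity, with $m=0$, is allowed. Write $\mathcal Lv=Lv$ in $\Omega$ and $\mathcal Lv=Bv$ on $\partial\Omega$. Fix $\beta\ge0$, and let $\mu$ be $dx$ on $\Omega$ and $\beta\,dS$ on $\partial\Omega$. Define
$$\psi=(\mathcal L\varphi_1,\dots,\mathcal L\varphi_M)^\top,\qquad G=\int\psi\psi^\top d\mu,\qquad A\mathbf c=\mathcal Lu_{\mathbf c}\in L^2(\mu).$$
Up to normalization, $\beta=0$ gives the interior Gram of [1] and $\beta>0$ gives its augmented Gram.

Let $(\lambda_j,v_j)$ be the eigenpairs of $G$ in decreasing order. The singular values of $A$ are $\sigma_j=(\lambda_j/M)^{1/2}$. The *retained residual space* is $A\operatorname{span}\{v_1,\dots,v_r\}$, and $\Pi_r$ is the orthogonal projection onto it. Its Christoffel function is
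$$K_r(x)=\sum_{j\le r}\frac{(\psi(x)^\top v_j)^2}{\lambda_j}=\max\big\{|A\mathbf c(x)|^2:\ \mathbf c\in\operatorname{span}\{v_1,\dots,v_r\},\ \|A\mathbf c\|=1\big\}.$$
Thus $\int_OK_r\,d\mu=\operatorname{tr}(\Pi_r1_O)$ for Borel sets $O$.

The pointwise results use one of two further hypotheses.

- **(H)** $\beta=0$, and the coefficients of $L$ extend holomorphically to the domain $D$ defined below. Constant and entire coefficients qualify.
- **(E)** $d\ge2$, $\beta>0$ and $Bv=v$. The operator $L$ is elliptic of second order, with real-analytic coefficients on $\overline\Omega$, and $\|v\|_{L^2(\Omega)}\le C\|\mathcal Lv\|_{L^2(\mu)}$ for smooth $v$.

The last inequality holds for the Laplacian on Lipschitz domains [22]. If the boundary is analytic, it holds for every uniquely solvable Dirichlet problem, by duality and $H^2$ regularity.

All limits are taken as
$$M\to\infty,\qquad r\to\infty,\qquad r/M\to0,$$
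on one event of probability one, supplied by Proposition 2. This event does not depend on $L$, $B$, $\beta$ or the sequence of ranks. Positive constants $c,C$ may change between lines. We write $z^2=\sum_jz_j^2$, abbreviate plurisubharmonic to psh, and use $dd^c=2i\partial\bar\partial$.

### 2.2 Holomorphy domain and extremal function

Define
$$D=\{z\in\mathbb C^d:\ w\cdot z+b\ne i\pi/2\ \text{ for all }(w,b)\in\Theta\}.$$
By convexity and symmetry, $z\in D$ exactly when every $w\cdot z+b$ avoids $\Gamma=\{it:t\in\mathbb R,\ |t|\ge\pi/2\}$. Hence $u_{\mathbf c}$ is holomorphic on $D$, and $|u_{\mathbf c}|\le C\|\mathbf c\|$ on each compact subset, uniformly in $M$. The open set $D$ contains $\mathbb R^d$ and has convex fibers over it, so it is connected.

Let $\Phi$ map $\mathbb C\setminus\Gamma$ conformally onto the unit disc. The function $\max_{\theta\in\Theta}|\Phi(w\cdot z+b)|$ is continuous and psh, and its sublevel sets below $1$ are compact. The map $z\mapsto(\Phi(\epsilon z_j))_j$ is injective on $D$ for small $\epsilon>0$. Thus $D$ is biholomorphic to a bounded hyperconvex domain.

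Call a psh function $v$ on $D$ a *competitor* if $v\le1$ on $D$ and $v\le0$ on $\overline\Omega$. Let $h$ be the supremum of all competitors. If $\chi$ parametrizes one of the curved cubes, the maximum principle in one variable at a time gives
$$h\circ\chi\le C_0\ln\varrho\ \text{ on }\mathcal E_\varrho\quad(1<\varrho\le\varrho_0),\qquad h(z)\le C\operatorname{dist}(z,\overline\Omega)^{1/2}. \tag{2}$$
Here $\mathcal E_\varrho$ is the Bernstein polyellipse, and the second bound follows from the first.

In particular, $\overline\Omega$ is a regular compact set, and the following standard facts apply [16, §§4.5–4.6]. The function $h$ is continuous and psh. The sets $D_t=\{h<t\}$, $0<t<1$, are relatively compact hyperconvex domains that exhaust $D$. The measure $(dd^ch)^d$ is supported on $\overline\Omega$, and the relative capacities satisfy
$$\operatorname{Cap}(\{h\le t'\},D_t)=(t-t')^{-d}\int(dd^ch)^d,\qquad 0<t'<t<1. \tag{3}$$

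If $v$ is psh on $D_t$, with $v\le1$ there and $v\le0$ on $\overline\Omega$, then
$$v\le h/t\quad\text{on }D_t, \tag{4}$$
because $\max(tv,h)$, extended by $h$, is a competitor. Applying (4) to a small multiple of $\operatorname{dist}(x,\overline\Omega)^2-\operatorname{Re}(z-x)^2$ shows that $h(x+iy)>0$ whenever $x+iy\notin\overline\Omega$.

### 2.3 Frequency bodies and limiting densities

Near a regular boundary point, use analytic coordinates $\chi(s,\tau)$ in which $s\in\mathbb R^{d-1}$ parametrizes the boundary and $\tau$ is the inward normal distance. The *unfolded* extremal function is
$$\tilde h(s,\zeta)=h(\chi(s,\zeta^2)).$$

**Proposition 1 (Tangent norms).** *There are norms $H_x$ on $\mathbb R^d$, continuous in $x\in\Omega$, such that*
$$h(x+iy)=H_{x_0}(y)+o(|y|)\quad\text{as }(x,y)\to(x_0,0). \tag{5}$$
*The same holds for $\tilde h$, with norms $\tilde H_{(s,\zeta)}$, at all real points including those with $\zeta=0$. If $F_x$ is the unit ball of the norm dual to $H_x$, then*
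$$(dd^ch)^d=d!\,|F_x|\,1_\Omega(x)\,dx. \tag{6}$$

The proof is in Appendix A.

The norm $\tilde H_{(s,0)}(y',y_d)$ is even in $y_d$, so
$$\tilde H_{(s,0)}(y',0)\le\tilde H_{(s,0)}(y',y_d). \tag{7}$$
The left side defines a norm on the tangent space of $\partial\Omega$. Let $F_x^\partial$ be its dual unit ball, and set
$$\nu(x)=\frac{|F_x|}{(2\pi)^d},\qquad \gamma=\int_\Omega\nu\,dx,\qquad q=\frac\nu\gamma,$$
$$\nu_\partial(x)=\frac{|F_x^\partial|}{(2\pi)^{d-1}},\qquad \gamma_\partial=\int_{\partial\Omega}\nu_\partial\,dS,\qquad q_\partial=\frac{\nu_\partial}{\gamma_\partial}.$$
These objects depend only on $\Omega$ and $\Theta$. By (6), $0<\gamma<\infty$. Finiteness of $\gamma_\partial$ is part of Theorem 2. For $d=1$, the function $h$ solves a planar Dirichlet problem and $\nu(x)=\pi^{-1}\partial_yh(x+i0)$.

The measure $|F_x|\,dx$ is invariant under real-analytic changes of variables, and $d\tau=2\zeta\,d\zeta$. Proposition 1 therefore shows that
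$$q(x)\operatorname{dist}(x,\partial\Omega)^{1/2}\ \text{ has a finite positive limit at each regular boundary point.} \tag{8}$$
This is the limiting form of the boundary clustering observed in [1]. Finally, put
$$n=(r/\gamma)^{1/d},\qquad r_\partial=\gamma_\partial\,n^{d-1}.$$

## 3 Wave packets in the retained residual space

In this section $n$ may be any sequence with $n\to\infty$ and $n^d=o(M)$. We show that a packet at $x$ with frequency inside $nF_x$ is represented by coefficients of norm well below $e^n$.

### 3.1 Representation of holomorphic functions

**Proposition 2 (Random features represent $\mathcal O(D)$).** *There are a complex neighborhood $V$ of $\overline\Omega$ and an event of probability one on which the following holds. For every $\epsilon>0$ there is $t<1$ such that, for all large $M$, each $f\in\mathcal O(D_t)$ with $|f|\le1$ admits a vector $\mathbf c$ with*
$$\|\mathbf c\|\le e^{\epsilon n},\qquad\|f-u_{\mathbf c}\|_{L^2(V)}\le e^{-2n}.$$

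The proof is in Appendix B.

**Lemma 1 (Representation of localized functions).** *Let $x\in\overline\Omega$ and $0<\vartheta<1$. Suppose that $U$ is holomorphic on a small ball $|z-x|<\delta$ and satisfies*
$$|U(z)|\le n^C\exp\!\big(n(\vartheta h(z)-c|z-x|^2)\big). \tag{9}$$
*Let $\phi$ be a smooth cutoff, compactly supported in this ball and equal to one for $|z-x|\le\delta/2$. Then there is $c'>0$ such that, for each fixed $l$ and all large $M$, some $\mathbf c$ satisfies*
$$\|\mathbf c\|\le e^{(1-c')n},\qquad\|u_{\mathbf c}-\phi U\|_{C^l(\overline\Omega)}\le e^{-c'n}.$$
*The estimates are uniform in $x$ and $U$ for fixed $\vartheta,\delta,c,C$.*

*Proof.* Take $t$ from Proposition 2 with $\epsilon=(1-\vartheta)/2$, and fix $t_1\in(t,1)$ so that $D_{t_1}$ contains the support of $\phi$. Hörmander's estimate [17, Theorem 4.4.2] gives a solution of $\bar\partial v=U\bar\partial\phi$ on $D_{t_1}$ with
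$$\int|v|^2e^{-2\vartheta nh}\le C\int|U\bar\partial\phi|^2e^{-2\vartheta nh}\le e^{-cn}.$$
The function $f=\phi U-v$ is holomorphic, and the mean value inequality gives $|f|\le n^Ce^{\vartheta n}$ on $D_t$.

On a sufficiently thin fixed neighborhood of $\overline\Omega$, the function $h$ is as small as we wish. There $v$ is exponentially small in $L^2$, and $U$ is exponentially small where $|z-x|\ge\delta/4$. Apply Cauchy's estimates to $f-U$ at points with $|z-x|\le\delta/3$, and to $f$ and $U$ separately at the other points of $\overline\Omega$. This gives $\|f-\phi U\|_{C^l(\overline\Omega)}\le e^{-cn}$. Proposition 2, applied to $n^{-C}e^{-\vartheta n}f$, and Cauchy's estimates on $V$ complete the proof. ∎

### 3.2 Interior and boundary packets

For $\omega=(x,\xi)\in\mathbb R^{2k}$, let
$$g_\omega(z)=(n/\pi)^{k/4}\exp\!\big(in\xi\cdot z-n(z-x)^2/2\big).$$
These are unit vectors in $L^2(\mathbb R^k)$, and $(n/2\pi)^k\int g_\omega\otimes g_\omega\,d\omega=I$. We use them in two settings.

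- *Interior.* Here $k=d$, the set $O\subset\Omega$ is open, and $\Sigma$ is a compact subset of $\{(x,\xi):x\in O,\ \xi\in\operatorname{int}F_x\}$.
- *Boundary, under* (E). Here $k=d-1$, the set $O$ is a coordinate patch of regular boundary points, and $\Sigma$ is a compact subset of $\{(s,\xi):s\in O,\ 0\ne\xi\in\operatorname{int}F_s^\partial\}$, written in coordinates.

Let $J$ be the density of $\mu$ in the coordinates on $O$. Define
$$e_\omega=1_OJ^{-1/2}g_\omega,\qquad Q_\Sigma=(n/2\pi)^k\int_\Sigma e_\omega\otimes e_\omega\,d\omega.$$
Then $0\preceq Q_\Sigma\preceq1_O$ on $L^2(\mu)$, and $\|e_\omega\|\to1$.

**Lemma 2 (Residual packets).** *In either setting there are $c>0$ and bounded functions $R_\omega$ on $\overline\Omega$, continuous in $\omega\in\Sigma$, with the following properties for large $M$.*

(a) *Some $\mathbf c_\omega$ satisfies $\|\mathbf c_\omega\|\le e^{(1-c)n}$ and $\sup|A\mathbf c_\omega-R_\omega|\le e^{-cn}$.*

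(b) *Outside $O$ we have $|R_\omega|\le\epsilon_n$. In the interior setting $\epsilon_n=e^{-cn}$. In the boundary setting $\epsilon_n=n^{-p}$, where $p$ may be prescribed arbitrarily.*

(c) *For almost every $\omega$, $R_\omega=b_n(\omega)(e_\omega+o(1))$ in $L^2(\mu)$, with scalars satisfying $\liminf|b_n(\omega)|>0$.*

*Proof.* **Interior.** Take $R_\omega=\mathcal Lg_\omega$, so that (b) is immediate. With $y=\operatorname{Im}z$,
$$|g_\omega(z)|=(n/\pi)^{d/4}\exp\!\big(n(-\xi\cdot y+|y|^2-|z-x|^2/2)\big).$$
By (5) and compactness of $\Sigma$, there are $\vartheta<1$ and $\delta>0$ such that $-\xi\cdot y+|y|^2\le\vartheta h(z)$ for $|z-x|<\delta$. Lemma 1 gives (a), since $(1-\phi)g_\omega$ and its derivatives are exponentially small on $\overline\Omega$.

In $L^2$ we have $\partial^\alpha g_\omega=(in\xi)^\alpha g_\omega+O(n^{|\alpha|-1/2})$. At a Lebesgue point $x$ of the coefficients it follows that
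$$n^{-m}R_\omega=\Big(\sum_{|\alpha|=m}a_\alpha(x)(i\xi)^\alpha\Big)e_\omega+o(1).$$
By (1), the scalar factor is nonzero for almost every $(x,\xi)$. This proves (c).

**Boundary.** Fix $\omega=(s_0,\xi)$ and put $S=\sqrt n(s-s_0)$, $T=n\tau$. Taylor expansion of the coefficients gives
$$e^{-in\xi\cdot s}\,n^{-2}L\,e^{in\xi\cdot s}\sim\sum_{j\ge0}n^{-j/2}L_j.$$
Each $L_j$ is a differential operator in $(S,T)$ with polynomial coefficients. The leading term $L_0$ is a second-order operator in $T$ with constant coefficients. Since $L$ is real and elliptic and $\xi\ne0$, there is a simple characteristic root with $L_0e^{-\kappa T}=0$ and $\operatorname{Re}\kappa>0$.

Let $\mathcal V$ consist of the functions $P(S,T)e^{-S^2/2-\kappa T}$ with $P$ a polynomial. Every $L_j$ preserves $\mathcal V$. Because the root is simple, $L_0$ maps the elements vanishing at $T=0$ onto $\mathcal V$. Starting from $Y_0=e^{-S^2/2-\kappa T}$, we can therefore solve
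$$L_0Y_j=-\sum_{i=1}^jL_iY_{j-i},\qquad Y_j\in\mathcal V,\qquad Y_j|_{T=0}=0.$$
Put
$$U=(n/\pi)^{k/4}e^{in\xi\cdot s}\sum_{j\le j_0}n^{-j/2}Y_j,\qquad R_\omega=\mathcal L(\phi U).$$
The trace of $U$ is $g_\omega$. Elements of $\mathcal V$ are bounded for real $S$ and $T\ge0$, so Taylor's remainder formula gives $|L(\phi U)|\le n^{-p}$ in $\Omega$ when $j_0$ is large. This proves (b) and (c).

For complex $s$ and $\tau=\zeta^2$, write $(y',y_d)=\operatorname{Im}(s,\zeta)$. Since $-\operatorname{Re}(\kappa\zeta^2)\le-c|\zeta|^2+Cy_d^2$,
$$|U|\le n^C\exp\!\big(n[-\xi\cdot y'+|y'|^2+Cy_d^2-|s-s_0|^2/2-c|\zeta|^2]\big).$$
By Proposition 1 and (7), the first three terms in brackets sum to at most $\vartheta\tilde h(s,\zeta)$ near $(s_0,0)$, for some $\vartheta<1$. Thus (9) holds uniformly on $\Sigma$, and Lemma 1 gives (a). ∎

Suppose that $P$ is a sequence of finite-rank orthogonal projections with $\|(I-P)R_\omega\|\to0$ in measure on $\Sigma$. By (c), $\|Pe_\omega\|\to1$ in measure. Bounded convergence gives the counting inequality
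$$\operatorname{rank}P\ \ge\ \operatorname{tr}(P1_O)\ \ge\ \operatorname{tr}(PQ_\Sigma)=(|\Sigma|+o(1))\,(n/2\pi)^k. \tag{10}$$
By (a), this applies whenever $\|(I-P)A\|\le e^{-n+o(n)}$.

## 4 Limit theory

### 4.1 The retained space and the interior density

Let $Q$ be the interior operator $Q_\Sigma$ with $O=\Omega$ and with $\Sigma$ replaced by the whole set $\{(x,\xi):x\in\Omega,\ \xi\in F_x\}$. It is deterministic, does not involve $L$, and satisfies $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le\gamma n^d=r$. For operators, $\|\cdot\|_1$ denotes the trace norm.

**Theorem 1 (Operator-independent limit).** *For every $L$, $B$ and $\beta$ as in Section 2.1, we have $\sigma_r=e^{-n+o(n)}$ and*
$$\|\Pi_r-Q\|_1=o(r).$$
*Consequently $r^{-1}K_r\,d\mu\to q\,dx$ in total variation.*

*Proof.* **Step 1: upper bound for $\sigma_r$.** We use the following part of the solution of Kolmogorov's width problem [15, Theorem 1.1(ii)]. If $D'\subset\mathbb C^d$ is a bounded hyperconvex domain and $E\subset D'$ is compact, the Kolmogorov widths in $C(E)$ of the unit ball of $H^\infty(D')$ satisfy
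$$\liminf_{j\to\infty}\frac{-\ln d_j}{j^{1/d}}\ge2\pi\Big(\frac{d!}{\operatorname{Cap}(E,D')}\Big)^{1/d}.$$
Take $E=\{h\le t'\}$ and $D'=D_t$. By (3) and (6), the right side is $(t-t')\gamma^{-1/d}$.

Cauchy's formula extends $\mathcal L$ to a bounded map from $C(E)$ into the bounded Borel functions on $\overline\Omega$. Also $\sup_{D_t}|u_{\mathbf c}|\le C\|\mathbf c\|$. Let $t'\downarrow0$ and $t\uparrow1$. The supremum-norm widths of $\{A\mathbf c:\|\mathbf c\|\le1\}$ then satisfy
$$d_j(A)\le\exp\!\big(-(1-o(1))(j/\gamma)^{1/d}\big)\qquad(j\to\infty), \tag{11}$$
uniformly in $M$. Hence $\sigma_r\le Cd_r(A)\le e^{-n+o(n)}$.

**Step 2: lower bound for $\sigma_r$.** Fix $\eta>0$, and let $P$ project onto the left singular vectors with $\sigma_j\ge e^{-(1+\eta)n}$. Apply (10) with $(1+\eta)n$ in place of $n$, and let $\Sigma$ exhaust the interior set over $\Omega$. This gives $\operatorname{rank}P\ge((1+\eta)^d-o(1))r>r$. Hence $\sigma_r\ge e^{-(1+\eta)n}$ for large $M$.

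**Step 3: comparison with $Q$.** By Step 1, (10) applies to $\Pi_r$. Exhaustion gives $\operatorname{tr}(\Pi_rQ)=r-o(r)$. Thus $\operatorname{tr}(\Pi_r(I-Q))$ and $\operatorname{tr}((I-\Pi_r)Q)$ are both $o(r)$. Write
$$\Pi_r-Q=\Pi_r(I-Q)-(I-\Pi_r)Q.$$
The Cauchy–Schwarz inequality for Hilbert–Schmidt operators gives
$$\|\Pi_r-Q\|_1\le\big(r\operatorname{tr}(\Pi_r(I-Q))\big)^{1/2}+\big(r\operatorname{tr}((I-\Pi_r)Q)\big)^{1/2}=o(r).$$
Therefore $\operatorname{tr}((\Pi_r-Q)1_O)=o(r)$ uniformly over Borel sets $O$. The diagonal of $Q/r$ is the restriction to $\Omega$ of the convolution of $q1_\Omega$ with $(n/\pi)^{d/2}e^{-n|x|^2}$. It converges to $q$ in $L^1$, which proves the last assertion. ∎

**Remark 1 (Role of the operator).** The operator multiplies a packet by a factor of order $n^m$, whereas the coefficient norm needed to represent the packet is exponential in $n$. The operator therefore moves only $o(r)$ directions across the truncation threshold. Neither ellipticity nor well-posedness is used. Taking $L=I$ shows that the plain features already determine $q$.

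### 4.2 Pointwise bounds and the boundary density

**Lemma 3 (Pointwise leverage bounds).** *There are integrable functions $\Xi$ on $\Omega$ and $\Xi_\partial$ on $\partial\Omega$, depending only on $\Omega$ and $\Theta$, with the following properties for large $M$. Under* (H) *or* (E),
$$K_r\le n^d\,\Xi\ \text{ on }\Omega,\qquad K_r\le(1+o(1))n^d\nu\ \text{ locally uniformly in }\Omega.$$
*Under* (E), *also $\beta K_r\le n^{d-1}\Xi_\partial$ on $\partial\Omega$, and $\beta K_r\le(1+o(1))n^{d-1}\nu_\partial$ locally uniformly on the regular boundary. In both cases,*
$$\sup|A\mathbf c|\le n^C\big(\|A\mathbf c\|+\sigma_r\|\mathbf c\|\big)\quad\text{for all }\mathbf c, \tag{12}$$
*where the supremum is over $\Omega$ under* (H) *and over $\overline\Omega$ under* (E).

*Proof.* Suppose that $\|A\mathbf c\|\le1$ and $\|\mathbf c\|\le1/\sigma_r$. This includes all vectors in the definition of $K_r$. The estimates below are uniform in such $\mathbf c$.

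**Growth.** Put $f=Lu_{\mathbf c}$ under (H) and $f=u_{\mathbf c}$ under (E). Then $\|f\|_{L^2(\Omega)}\le C$, and $|f|\le e^{n+o(n)}$ on each $D_t$. In the coordinates of each curved $d$-cube, $f$ is uniformly within $1$ of a polynomial of degree $O(n)$. Nikolskii's inequality gives $|f|\le n^C$ on $\overline\Omega$. By (4),
$$|f|\le n^C\exp\!\big((n+o(n))h/t\big)\quad\text{on }D_t.$$
Cauchy's estimates at radius $n^{-2}$, together with (2), give (12). Now let $t\uparrow1$ and use Cauchy's estimates at small fixed radii. Since $h$ is continuous,
$$|f|\le e^{nh+o(n)}\quad\text{on a fixed complex neighborhood of }\overline\Omega. \tag{13}$$
This holds for $f=Lu_{\mathbf c}$ in both cases, and also for $f=u_{\mathbf c}$ under (E). From now on, take $f=Lu_{\mathbf c}$ and $k=d$ in the interior, and $f=u_{\mathbf c}$ and $k=d-1$ on the boundary.

**Integrable bound.** Let $\chi$ parametrize a curved $k$-cube. By (2) and (13), the Chebyshev truncation of $f\circ\chi$ at degree $\lceil(C_0+1)n\rceil$ in each variable has exponentially small error. The orthonormal Legendre polynomials satisfy $P_j(s)^2\le C(1-s^2)^{-1/2}$. Therefore
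$$|f(\chi(s))|^2\le Cn^k\prod_{j=1}^k(1-s_j^2)^{-1/2}\big(\|f\circ\chi\|_{L^2}^2+o(1)\big),$$
where $C$ depends only on $\Omega$ and $\Theta$. Summing these weights over the cubes defines $\Xi$ and $\Xi_\partial$.

**Sharp bound.** Work in local coordinates near $x_0\in\mathbb R^k$, and let $H$ and $F$ be the tangent norm and frequency body at $x_0$. Fix $\eta>0$. For $x$ near $x_0$, put
$$v(x')=\phi(x'-x)f(x')e^{-n(x'-x)^2/2},$$
where $0\le\phi\le1$ is smooth, has small support, and equals one near the origin.

If $\xi\notin(1+\eta)F$, there is a unit vector $e$ with $\xi\cdot e-H(e)\ge c_\eta>0$. In the integral $\hat v(n\xi)=\int v(x')e^{-in\xi\cdot x'}dx'$, deform each line parallel to $e$ to $x'-i\phi_1(x'-x)e$. Here $\phi_1\ge0$ is a small smooth bump, positive at the origin and supported where $\phi=1$. By (13) and Proposition 1, the logarithm of the modulus of the integrand is at most
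$$n\big(-c_\eta\phi_1(x'-x)/2-|x'-x|^2/2\big)+o(n)\le-cn.$$
Integration by parts and Cauchy's estimates also give $|\hat v(n\xi)|\le e^{o(n)}(1+|\xi|)^{-2k-2}$. The geometric mean of the two bounds is integrable in $\xi$ and exponentially small. Thus frequencies outside $n(1+\eta)F$ contribute $o(1)$ to the Fourier inversion formula for $v(x)=f(x)$. On the remaining frequencies, Cauchy–Schwarz and Plancherel give
$$|f(x)|\le\big((1+\eta)^k(n/2\pi)^k|F|\big)^{1/2}\|v\|_{L^2}+o(1).$$
Finally, $\|A\mathbf c\|\le1$ gives $\|v\|_{L^2}^2\le(1+\eta)/J(x_0)$ when the neighborhoods are small. Since $\eta$ is arbitrary, a finite covering gives the locally uniform bounds. ∎

**Theorem 2 (Boundary leverage).** *Under* (E), *$\gamma_\partial$ is finite and*
$$\frac{\beta K_r}{r_\partial}\longrightarrow q_\partial\quad\text{in }L^1(\partial\Omega).$$
*In particular, the boundary rows carry total leverage $(1+o(1))\gamma_\partial(r/\gamma)^{1-1/d}$, independently of $L$ and $\beta$.*

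*Proof.* Apply (10) to $\Pi_r$ in the boundary setting and exhaust the admissible set of $\omega$. For each patch $O$, this gives
$$\liminf n^{1-d}\int_O\beta K_r\,dS\ge\int_O\nu_\partial\,dS.$$
Countably many disjoint patches cover almost all of $\partial\Omega$, so the inequality also holds for $O=\partial\Omega$. Lemma 3 then gives $\gamma_\partial\le\int\Xi_\partial\,dS<\infty$. By Lemma 3 and dominated convergence, the positive part of $n^{1-d}\beta K_r-\nu_\partial$ tends to zero in $L^1$. The lower bound for the integral forces the negative part to do the same. ∎

## 5 Conditioning theory

### 5.1 A fixed design for the full system

Let $\psi^\perp=(\lambda_j^{-1/2}v_j^\top\psi)_{j\le r}$ be the whitened row, so that $\|\psi^\perp\|^2=K_r$.

**Theorem 3 (Operator-independent sampling).** *For every $\eta>0$ there are probability densities $p$ on $\Omega$ and, if $d\ge2$, $p_\partial$ on $\partial\Omega$. They depend only on $\Omega,\Theta,\eta$, lie within $\eta$ of $q$ and $q_\partial$ in $L^1$, and have the following property.*

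*Assume* (E), *and let $M$ be sufficiently large. For $\varepsilon,\delta\in(0,1)$, independently draw*
$$N_i\ge\frac{3(1+\eta)}{\varepsilon^2}\,r\ln\frac{2r}\delta,\qquad N_b\ge\frac{3(1+\eta)}{\varepsilon^2}\,r_\partial\ln\frac{2r}\delta$$
*points from $p$ and $p_\partial$, respectively. Give them the weights $1/(N_ip)$ and $\beta/(N_bp_\partial)$. With probability at least $1-\delta$, the weighted Gram of the rows $\psi^\perp$ is within $\varepsilon$ of $I_r$ in spectral norm. The full weighted and whitened collocation matrix then has condition number at most $\sqrt{(1+\varepsilon)/(1-\varepsilon)}$. Under* (H), *the same conclusion holds without boundary points.*

*Proof.* For small $\eta'>0$, choose a compact set $E\subset\Omega$ with $\int_{\Omega\setminus E}\Xi\le\eta'\gamma$. Take $p$ proportional to $\nu+\Xi1_{\Omega\setminus E}$. Then $\|p-q\|_{L^1}\le2\eta'$, and Lemma 3 gives $K_r\le(1+\eta')^2rp$ on $\Omega$ for large $M$.

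Construct $p_\partial$ in the same way from a compact set of regular boundary points. This is possible because $\gamma_\partial<\infty$, by Theorem 2 for the Laplacian. For sufficiently small $\eta'$ we obtain
$$K_r\le(1+\eta)\,r\,p\ \text{ on }\Omega,\qquad\beta K_r\le(1+\eta)\,r_\partial\,p_\partial\ \text{ on }\partial\Omega.$$
The sampled Gram is a sum of independent positive semidefinite matrices and has expectation $I_r$. Each summand has norm at most $R=\varepsilon^2/(3\ln(2r/\delta))$. As in [1, 5], the matrix Chernoff inequality [21] bounds the failure probability by $2r\exp(-\varepsilon^2/(3R))=\delta$. ∎

The interior count is that of [1] multiplied by $1+\eta$. The whitening map and the threshold for $M$ depend on the problem, but the points and interior weights do not.

### 5.2 Necessary densities, uniform points and greedy points

Let $X\subset\overline\Omega$ be finite, with $X\subset\Omega$ when $\beta=0$. Its *stability constant* is the least $\Lambda\ge1$ such that
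$$\|A\mathbf c\|\le\Lambda\Big(\max_X|A\mathbf c|+\sigma_r\|\mathbf c\|\Big)\quad\text{for all }\mathbf c. \tag{14}$$
This is a weak requirement. Under (H) or (E), suppose only that $\|f\|\le\Lambda'\max_X|f|$ on the retained residual space. Splitting $\mathbf c$ into retained and discarded parts, and applying (12) to the latter, gives $\Lambda\le n^C(1+\Lambda')$. In particular, the designs of Theorem 3 have $\Lambda\le n^C$ on the event stated there, provided their total weight is at most a power of $n$.

**Theorem 4 (Necessary collocation densities).** *If $\Lambda=e^{o(n)}$, then every open set $O\subset\Omega$ satisfies*
$$\liminf\frac{\#(X\cap O)}r\ge\int_Oq\,dx.$$
*If* (E) *holds and $\Lambda\le n^C$, then every relatively open set $O\subset\partial\Omega$ satisfies*
$$\liminf\frac{\#(X\cap O)}{r_\partial}\ge\int_Oq_\partial\,dS.$$

*Proof.* For the boundary assertion it suffices to treat a coordinate patch. In either setting of Lemma 2, define $W:L^2(\Sigma)\to L^2(\mu)$ by
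$$Wa=\int_\Sigma a(\omega)R_\omega\,d\omega.$$
In the interior setting, replace $\epsilon_n$ by $e^{-cn/2}$. Since $\sigma_r=e^{-n+o(n)}$, Lemma 2(a) gives
$$\|(I-\Pi_r)W\|_{\rm HS}\le C\epsilon_n. \tag{15}$$
The functions that admit an approximation as in Lemma 2(a) form a closed absolutely convex set. Hence, for $\|a\|\le1$, there is $\mathbf c$ with $\sigma_r\|\mathbf c\|\le C\epsilon_n$ and $\sup|A\mathbf c-Wa|\le C\epsilon_n$.

Let $Z$ be the subspace of those $a$ for which $Wa$ vanishes on $X\cap O$. Its codimension is at most $\#(X\cap O)$. For a unit vector $a\in Z$, Lemma 2(b) gives $\max_X|A\mathbf c|\le C\epsilon_n$. Thus (14) yields $\|Wa\|\le C\Lambda\epsilon_n$.

Let $P$ project onto $W(Z^\perp)$. Then $\operatorname{rank}P\le\#(X\cap O)$ and $\|(I-P)W\|\le C\Lambda\epsilon_n$. Since $\Pi_rW$ has rank at most $r$, (15) implies
$$\|(I-P)W\|_{\rm HS}\le C\sqrt r\,\Lambda\,\epsilon_n\longrightarrow0,$$
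where the exponent in Lemma 2(b) is chosen large in the boundary setting. The square of the left side is $\int_\Sigma\|(I-P)R_\omega\|^2d\omega$. Therefore (10) applies to $P$, and exhaustion in $\Sigma$ proves both assertions. ∎

**Corollary 1 (Instability of uniform points).** *Suppose that $X\cap\Omega$ has $O(r)$ points and is asymptotically uniformly distributed. Then $\Lambda\ge\exp(c\,r^{1/d})$ for some $c>0$ and all large $M$, however many boundary points are used.*

*Proof.* Otherwise $\Lambda=e^{o(n)}$ along a subsequence. Theorem 4 then gives $\int_Oq\le C|O|$ for all balls $O\subset\Omega$, which contradicts (8). ∎

This parallels the known instability of fast approximation from equispaced samples [24]. The next result uses a determinant comparison of the kind familiar from Leja sequences [23].

**Corollary 2 (Limit of leverage-greedy points).** *Let $\beta=0$, and let $L$ be any operator as in Section 2.1. Run the greedy rule of [1] over $\Omega$ with regularization $\lambda_r$. That is, put*
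$$G_k=\lambda_rI+\sum_{i\le k}\psi(x_i)\psi(x_i)^\top,\qquad\ell_k=\sup_\Omega\psi^\top G_k^{-1}\psi,$$
*and choose $x_{k+1}$ with score at least $\ell_k/2$. Then $r^{-1}\sum_{i\le r}\delta_{x_i}\to q\,dx$ weakly.*

*Proof.* The sequence $\ell_k$ is nonincreasing, and Cauchy–Schwarz gives
$$\|A\mathbf c\|^2\le|\Omega|\,\ell_k\Big(\sigma_r^2\|\mathbf c\|^2+\sum_{i\le k}|A\mathbf c(x_i)|^2\Big). \tag{16}$$
Choose a unit vector in $\operatorname{span}\{v_1,\dots,v_{k+1}\}$ for which the sum vanishes. This shows that $\ell_k\ge\sigma_{k+1}^2/(|\Omega|\sigma_r^2)$.

Fix $\eta>0$, and put $N=\lceil(1+\eta)r\rceil$ and $a_j=2(n-(j/\gamma)^{1/d})_+$. Theorem 1 holds along every admissible sequence of ranks. Together with the monotonicity of $\sigma_j$, it gives
$$\ln(1+\ell_{j-1})\ge a_j-o(n)\quad\text{uniformly for }j\le r.$$
The $j$th singular value of $\mathbf c\mapsto(A\mathbf c(x_i))_{i\le N}$ is at most $\sqrt N\,d_j(A)$. The matrix determinant lemma and (11) therefore give
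$$\sum_{j\le N}\ln(1+\ell_{j-1})\le N\ln2+\ln\det(G_N/\lambda_r)\le\sum_{j\le r}a_j+o(nr).$$
Subtracting the first $r$ terms yields $(N-r)\ln(1+\ell_N)=o(nr)$. By (16), the first $N$ points have $\Lambda=e^{o(n)}$.

Theorem 4 now shows that each open set $O\subset\Omega$ contains at least $(\int_Oq-\eta-o(1))r$ of the first $r$ points. Let $\eta\downarrow0$ and apply the portmanteau theorem. ∎

## 6 Conclusion and outlook

For tanh features, the leading-order placement of collocation points is determined by the domain and the parameter set. The extremal function $h$ gives the interior density, its inverse-square-root growth at the boundary, and the number and distribution of boundary rows. Residual-Christoffel sampling and greedy selection both recover the interior density, and every stable design must dominate it. The operator is still needed for whitening, but the points can be chosen without it.

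The results are asymptotic and carry no rate, so they do not exclude gains from operator-aware sampling at moderate rank. Ranks proportional to $M$, other activations, systems, and the boundary law for other boundary conditions are not treated.

## Appendix A. Proof of Proposition 1

Let $v$ be $h$ near an interior point, or $\tilde h$ near a real point. It is continuous and psh, satisfies $v(\bar z)=v(z)$, vanishes on $\mathbb R^d$, and is positive elsewhere.

**Step 1: comparison.** Let $\Delta$ be a small ball with real center. Suppose that $\phi$ is psh in $\Delta$, continuous on $\overline\Delta$, and at most $v$ on $\partial\Delta\cup(\Delta\cap\mathbb R^d)$. We claim that $\phi\le v$ in $\Delta$.

Let $v_1$ equal $\max(\phi,v)$ in $\Delta$ and $v$ elsewhere. It is continuous and psh. If $v=h$, it is a competitor, which proves the claim. If $v=\tilde h$, then $\max_\pm v_1(s,\pm\zeta)$ is a continuous function of $(s,\tau)=(s,\zeta^2)$. It is psh for $\tau\ne0$, hence everywhere by removability. It equals $h\circ\chi$ outside a compact subset of the chart, so it also extends to a competitor.

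**Step 2: a Harnack inequality.** Fix a real point $x_0$ and a small $R>0$. Let $m_0>0$ be the minimum of $v$ on $\{|z-x_0|\le2R,\ |\operatorname{Im}z|\ge R/2\}$. For real $x,x'$ near $x_0$, let $\Delta=\{|z-x|<R\}$ and
$$\epsilon=\max_{z\in\overline\Delta}|v(z+x'-x)-v(z)|,\qquad \phi(z)=\frac{v(z+x'-x)-2\epsilon R^{-2}\operatorname{Re}(z-x)^2}{1+3\epsilon/m_0}.$$
At real points $\phi\le0$. On the part of $\partial\Delta$ where $|\operatorname{Im}z|\le R/2$, we have $\operatorname{Re}(z-x)^2\ge R^2/2$, so the numerator is at most $v$. On the rest of $\partial\Delta$ it is at most $v+3\epsilon\le(1+3\epsilon/m_0)v$. Step 1 gives $\phi\le v$.

Evaluate at $z=x+iy$. Since $v$ is continuous, for every $\eta>0$ there is $\delta>0$ such that
$$v(x'+iy)\le(1+\eta)\,v(x+iy)\qquad(|x-x_0|,\ |x'-x_0|,\ |y|\le\delta). \tag{17}$$
The same boundary check applies to $\frac{m_0}{2R}\big(e\cdot\operatorname{Im}z-R^{-1}\operatorname{Re}(z-x)^2\big)$ for every unit vector $e$. It gives $v(x+iy)\ge m_0|y|/(2R)$.

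**Step 3: convexity.** Put
$$g(y)=\max_{|x-x_0|\le\delta}\big[v(x+iy)-\operatorname{Re}(x+iy-x_0)^2\big].$$
For small $y$ we have $v(x+iy)<\delta^2$, so the maximum is attained at an interior point. The continuous function $z\mapsto g(\operatorname{Im}z)$ is therefore touched from below, at each point, by a real translate of a psh function. It is thus psh, and so $g$ is convex near $0$.

Since $g(0)=0$, we have $g(y)=g'(y)+o(|y|)$, where the directional derivative $g'$ is convex and positively homogeneous. By (17),
$$(1+\eta)^{-1}v(x+iy)\le g(y)-|y|^2\le(1+\eta)v(x+iy)\qquad(|x-x_0|\le\delta).$$
As $\eta$ is arbitrary, $v(x+ity)/t$ converges uniformly for $|y|=1$ as $(x,t)\to(x_0,0^+)$. The limit is convex, homogeneous and even, and it is positive by Step 2. It is therefore a norm. The joint limit also gives continuity in $x_0$. This proves (5) for $h$ and $\tilde h$.

**Step 4: the Monge–Ampère density.** By (5), $h(x+tz)/t\to H_{x_0}(\operatorname{Im}z)$ locally uniformly as $(x,t)\to(x_0,0^+)$. The Monge–Ampère measures converge weakly [16, §3.4].

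For smooth convex $g$, one has $(dd^cg(y))^d=d!\det D^2g\,dx\,dy$. By approximation, the measure of the limit function is $d!\,|F_{x_0}|\,dx$ on $\mathbb R^d$, because $F_{x_0}$ is the subdifferential of $H_{x_0}$ at the origin.

The measure $(dd^ch)^d$ is supported on $\mathbb R^d$. The convergence just proved says that its mollifications converge locally uniformly in $\Omega$ to $d!\,|F_x|$. Finally, $\partial\Omega$ is a finite union of analytic $(d-1)$-dimensional pieces and is therefore pluripolar. The Monge–Ampère measure of a bounded psh function does not charge such a set. This proves (6). ∎

## Appendix B. Proof of Proposition 2

Let $\Theta_\eta$ be the complex $\eta$-neighborhood of $\Theta$. The analytic functionals carried by $\Theta$ form a Fréchet space $\mathcal O'(\Theta)$, with norms
$$\|T\|_\eta=\sup\{|Tg|:g\in\mathcal O(\Theta_\eta),\ |g|\le1\}.$$
We use the Martineau–Aizenberg theorem [18, Chapter 3]. For a compact convex set $\Theta$ containing the origin, the map $T\mapsto T_\theta[(1-\theta\cdot Z)^{-1}]$ is an isomorphism from $\mathcal O'(\Theta)$ onto the holomorphic functions on $\{Z:\theta\cdot Z\ne1\text{ for all }\theta\in\Theta\}$.

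**Step 1: exact representation.** We show that the continuous map
$$\mathcal O'(\Theta)\to\mathcal O(D),\qquad T\mapsto T_\theta[\tanh(w\cdot z+b)], \tag{18}$$
is onto. The set $\tilde D=\{Z\in\mathbb C^{d+1}:\theta\cdot Z\ne i\pi/2\text{ for all }\theta\in\Theta\}$ is symmetric. It is a domain of holomorphy because its complement is a union of complex hyperplanes. Its section at $Z_{d+1}=1$ is $D$.

By Cartan's extension theorem, $f\in\mathcal O(D)$ extends to some $f_1\in\mathcal O(\tilde D)$. The function
$$f_2(Z)=\tfrac12\big[(1+Z_{d+1})f_1(Z)-(1-Z_{d+1})f_1(-Z)\big]$$
is an odd extension of $f$. The Martineau–Aizenberg theorem gives $T^0$ with $f_2(Z)=2T^0_\theta[(\theta\cdot Z-i\pi/2)^{-1}]$. Taking odd parts yields
$$f_2(Z)=T^0_\theta[\mathsf s(\theta\cdot Z)],\qquad\mathsf s(t)=\frac{2t}{t^2+\pi^2/4}.$$
The partial fraction expansion of tanh, and its inversion by the Möbius function $\mathsf m$, read
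$$\tanh t=\sum_{k\ge1\text{ odd}}\frac{\mathsf s(t/k)}k,\qquad\mathsf s(t)=\sum_{k\ge1\text{ odd}}\frac{\mathsf m(k)}k\tanh(t/k).$$
The terms are $O(k^{-2})$ locally uniformly off $\Gamma$, which justifies the inversion. Define
$$Tg=\sum_{k\ge1\text{ odd}}\frac{\mathsf m(k)}k\,T^0\big[g(\cdot/k)-g(0)\big].$$
Since $\Theta_\eta$ is convex and contains a ball about the origin, $\sup_{\Theta_\eta}|g(\cdot/k)-g(0)|\le C_\eta k^{-1}\sup_{\Theta_\eta}|g|$. Thus $T\in\mathcal O'(\Theta)$, and its image under (18) is $f$.

By the open mapping theorem, for every $\eta>0$ there are a compact set $E_\eta\subset D$ and a constant $C_\eta$ such that $T$ can be chosen with
$$\|T\|_\eta\le C_\eta\sup_{E_\eta}|f|. \tag{19}$$

**Step 2: sampling the parameters.** Expand $\tanh(w\cdot z+b)$ in Chebyshev polynomials on a real box containing $\overline\Omega\times\Theta$. There are a neighborhood $V\Subset D$ of $\overline\Omega$ and constants $\eta_0,c_0>0$ such that truncation at degree $l$ in each variable has error at most $Ce^{-c_0l}$ on $V\times\Theta_{\eta_0}$.

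The coefficients of the monomials in $z$ in this truncation span a real space $\mathcal W_l$ of polynomials in $\theta$. Their degrees are at most $(d+1)l$, and $\dim\mathcal W_l\le(l+1)^d$. We apply the small-ball method [20] to this space.

Fix $\epsilon'>0$. The Remez inequality on convex bodies [19] states that a polynomial of degree $k$ satisfies $\sup_\Theta|P|\le e^{k\,o(1)}\sup_E|P|$ as $|\Theta\setminus E|\to0$, uniformly in $P$ and $k$. Hence there is $p_0>0$ such that every $P\in\mathcal W_l$ satisfies, for one choice of sign,
$$\rho\{\pm P\ge e^{-\epsilon'l}\sup\nolimits_\Theta|P|\}\ge p_0.$$
The sets $\{P\ge a\}$, with $P\in\mathcal W_l$ and $a\in\mathbb R$, have VC dimension at most $(l+1)^d+1$. If this is at most $cp_0^2M$, their empirical and true measures differ by at most $p_0/2$, except with probability $2e^{-cp_0^2M}$. This follows from the VC bound [25, §8.3] and the bounded differences inequality.

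Take a union bound over $l$ and apply the Borel–Cantelli lemma. Almost surely, for all large $M$ and all such $l$,
$$\sup_\Theta|P|\le Ce^{\epsilon'l}\|P\|_M,\qquad\|P\|_M^2=\frac1M\sum_{j\le M}|P(\theta_j)|^2. \tag{20}$$
Treating real and imaginary parts separately extends (20) to the complex span of $\mathcal W_l$. The event in the proposition is the intersection of these events over rational $\epsilon'>0$.

**Step 3: duality.** We may assume $\epsilon<1$. Put $l=\lceil4n/c_0\rceil$, and choose a positive rational $\epsilon'\le\epsilon c_0/16$. Since $l^d=o(M)$, (20) applies. By the Bernstein–Walsh inequality, there is $\eta<\eta_0$ such that $\sup_{\Theta_\eta}|P|\le e^{\epsilon'l}\sup_\Theta|P|$ for all polynomials of degree at most $(d+1)l$.

Choose $t'<t<1$ with $E_\eta\cup\overline V\subset\{h\le t'\}$. Let $f\in\mathcal O(D_t)$ with $|f|\le1$. By the Oka–Weil theorem [17, Theorem 4.3.2], some $\tilde f\in\mathcal O(D)$ is within $e^{-3n}$ of $f$ on $\{h\le t'\}$. Represent $\tilde f$ by a functional $T$ satisfying (19).

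For a unit vector $g\in L^2(V)$, put
$$g^\sharp(\theta)=\int_V\overline{g(z)}\tanh(w\cdot z+b)\,dV(z).$$
On $\Theta_{\eta_0}$, this function is within $Ce^{-c_0l}$ of an element of the complex span of $\mathcal W_l$. Therefore, for large $M$,
$$|\langle\tilde f,g\rangle|=|Tg^\sharp|\le Ce^{2\epsilon'l}\big(\|g^\sharp\|_M+e^{-c_0l}\big)\le e^{\epsilon n}\|g^\sharp\|_M+e^{-3n}.$$
The right side is the support function, at $g$, of the closed convex set
$$\{u_{\mathbf c}+v:\ \|\mathbf c\|\le e^{\epsilon n},\ \|v\|_{L^2(V)}\le e^{-3n}\}.$$
By the Hahn–Banach theorem, $\tilde f$ belongs to this set. Hence $\|f-u_{\mathbf c}\|_{L^2(V)}\le Ce^{-3n}\le e^{-2n}$ for some $\mathbf c$ with $\|\mathbf c\|\le e^{\epsilon n}$. ∎
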